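# A short proof of the Berry–Esseen bound for distributed causal inference under covariate shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong et al. (2025) introduced DisC²o-HD, an estimator of the average treatment effect from high-dimensional data held at many sites. Their main result is a Berry–Esseen bound for the studentized estimator, derived from a comparison with the pooled oracle. We give a short, self-contained proof, with the same rate and over the whole range of sparsity, dimension and number of sites that they allow. One lemma on Gram matrices supplies the curvature of all three penalized regressions, and a one-line deletion inequality controls the fitted weights. Only textbook inequalities are quoted. We also show by examples that three points in the printed statements must be read as in the original appendix or made more precise.

**Keywords:** Berry–Esseen Bound; Causal Inference; Covariate Shift; Lasso; Surrogate Likelihood

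## 1. Introduction

Hospitals that cannot exchange patient records can often exchange derivatives of a loss function. The surrogate likelihood method of Wang et al. (2017) and Jordan et al. (2019) uses this to imitate a pooled analysis. When covariate distributions differ between sites, the sites can transmit Hessians as well as gradients (Li et al., 2021). Tong et al. (2025) combined such a second-order surrogate with the covariate balancing losses of Tan (2020) and Ning et al. (2020). Their Theorem 5 compares the resulting augmented inverse propensity weighted (AIPW) estimator with a pooled oracle. Their Theorem 6 is the Berry–Esseen bound that justifies its confidence intervals.

A proof faces three challenges. First, three penalized losses need curvature bounds, and one of them is not convex. Second, the losses contain exponential weights evaluated on the data used to fit them. Third, the errors must be carried into both the point estimate and the variance estimate.

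The only earlier proof known to us is that of Tong et al. It imports restricted strong convexity theory from Negahban et al. (2012), together with lemmas of Bradic et al. (2019) and Ning et al. (2020). It then derives three bounds for each nuisance estimator and expands the final errors term by term. It treats the fitted exponential weights as bounded. Hölder's inequality justifies this for propensity score sparsity up to about $n^{1/2}$, whereas the theorem allows nearly $n^{2/3}$.

Our proof has three features.

- Firstly, one net argument shows that a Gram matrix is insensitive to the loss of a few rows. This gives all three curvature bounds. The net argument follows Loh and Wainwright (2012), and robustness to erased rows is familiar in compressed sensing (Davenport et al., 2009; Han and Xu, 2015).
- Secondly, the fitted weights are controlled by the fact that training loss never exceeds leave-one-out loss (see Mukherjee et al., 2006). Leave-one-out control of fitted propensity scores appears in Su et al. (2023) for unpenalized logistic regression. We need only a one-sided bound, so no stability analysis is required.
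- Thirdly, the AIPW remainder takes one conditional application of Bernstein's inequality, in the manner of Chernozhukov et al. (2018). The estimated standard deviation is a Euclidean norm, so the triangle inequality replaces the expansion of the variance.

Three points about the statements need care, and Appendix B shows that none can be ignored.

1. The surrogate need not have a global minimizer, so it must be minimized locally. The original proof also works locally.
2. The standard normal limit uses the centered covariates assumed in the original appendix. We prove a more general statement that covers uncentered covariates too.
3. The second term printed in Theorem 5 of Tong et al. is too small. We prove the bound reached at the end of their proof, which is the one used in their Theorem 6.

We use the following notation. There are $K$ sites of $n$ patients each, and $p$ covariates. Put $N=Kn$, $\ell=\log(p\vee n)$, $L=\log(p\vee N)$ and
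$$\|v\|_{(s)}=\|v\|_2\vee(\|v\|_1/\sqrt s).$$
The average over a set $J$ of patients is $P_J$, and $P_N$ is the average over everyone. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. The constants $c,C,M$ and those in $\lesssim$ depend only on the constants in the assumptions and penalties. Every $o(1)$ is bounded by a deterministic null sequence, uniformly in the vectors and indices involved. Statements are for large $n$, and "with high probability" means with probability at least $1-Mn^{-8}$.

## 2. Methodology

Patients are independent, and their covariate distribution may depend on the site. Patient $i$ has covariates $X_i$, treatment $T_i\in\{0,1\}$ and outcome $Y_i=Y_i(T_i)$. With $\pi(t)=1/(1+e^{-t})$, the models are
$$\mathbb P(T_i=1\mid X_i)=\pi(X_i^\top\theta^*),\qquad Y_i(1)=X_i^\top\beta^*+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0 .$$
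The vectors $\theta^*$ and $\beta^*$ have $s_1\ge1$ and $s_2\ge1$ nonzero entries. The target is $\tau_1^*=N^{-1}\sum_i\mathbb EY_i(1)$.

### 2.1 Background: the pooled oracle

The losses on a set $J$ are
$$Q_J(\theta)=P_J\big[(1-T)X^\top\theta+Te^{-X^\top\theta}\big],\qquad \mathcal L_J(\beta,\theta)=P_J\big[Te^{-X^\top\theta}(Y-X^\top\beta)^2\big].$$
The AIPW score and the pooled oracle are
$$\xi_i(\theta,\beta)=X_i^\top\beta+\frac{T_i(Y_i-X_i^\top\beta)}{\pi(X_i^\top\theta)},\qquad \hat\tau_1^*=P_N[\xi(\theta^*,\beta^*)].$$

### 2.2 The DisC²o-HD estimator

The sites are divided into folds $F_1,F_2,F_3$ of $m=N/3$ patients each, as in the proofs of Tong et al. Each fold $F$ has a lead site $S$. For sufficiently large constants $A_0,A_1,A_2$, the penalties are
$$\lambda_0=A_0\sqrt{\ell/n},\qquad \lambda_1=A_1\big(\sqrt{L/N}+s_1\ell^2/n\big),\qquad \lambda_2=A_2\sqrt{L/N}.$$
We write $d_0=\sqrt{s_1}\lambda_0$, $d_1=\sqrt{s_1}\lambda_1$ and $d_2=\sqrt{s_2}\lambda_2$. Every minimizer is chosen as a measurable function of the data entering its problem.

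**Step 1.** The initial estimator $\bar\theta$ minimizes $Q_S(\theta)+\lambda_0\|\theta\|_1$. The surrogate $\tilde Q$ is $Q_S$ plus the second-order Taylor polynomial of $Q_F-Q_S$ at $\bar\theta$. Then $\tilde\theta_F$ minimizes $\tilde Q(\theta)+\lambda_1\|\theta\|_1$ over
$$\Theta=\{\theta:\|\theta-\bar\theta\|_{(s_1)}\le r\}.$$
Here $r\to0$ is any sequence with $r\ge Ad_0$, and $A$ is the constant of Lemma 5.

**Step 2.** The estimator $\tilde\beta_{F_2}$ minimizes $\mathcal L_{F_2}(\beta,\tilde\theta_{F_1})+\lambda_2\|\beta\|_1$. This loss is quadratic, so it equals its second-order surrogate up to a constant, whatever the initial value.

**Step 3.** Compute $P_{F_3}[\xi(\tilde\theta_{F_1},\tilde\beta_{F_2})]$. Rotate the folds cyclically and average the three results to obtain $\tilde\tau_1$. With $\tilde\theta$ and $\tilde\beta$ the averages of the three fold estimators, the variance estimator is
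$$\hat V=P_N\left[\frac{T(Y-X^\top\tilde\beta)^2}{\pi(X^\top\tilde\theta)^2}+(X^\top\tilde\beta-\tilde\tau_1)^2\right].$$

**Remark 1.** Tong et al. write Step 1 as a minimization over $\mathbb R^p$, but restrict to a shrinking neighborhood in the proof of their Proposition 10. The unrestricted infimum can be $-\infty$ (Appendix B.2), so we state a side constraint, as do Loh and Wainwright (2012). For $r=\ell^{-1/2}$ we have $d_0+d_1=o(r)$. Our results then show that the constraint is inactive with high probability, so $\tilde\theta_F$ is a local minimizer of the original objective. Any global minimizer with error $O(d_1)$ in $\|\cdot\|_{(s_1)}$ also lies in this $\Theta$ and is covered.

## 3. Theoretical Results

### 3.1 Assumptions

The six assumptions of Tong et al. are in force throughout, uniformly over sites.

**Assumption 1 (Unconfoundedness).** Given $X_i$, the treatment $T_i$ is independent of $(Y_i(0),Y_i(1))$.

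**Assumption 2 (Overlap).** $c_0\le\mathbb P(T_i=1\mid X_i)\le1-c_0$ for a constant $c_0>0$.

**Assumption 3 (Design).** The eigenvalues of $\mathbb E[X_iX_i^\top]$ lie between two positive constants.

**Assumption 4 (Model).** $\|X_i^\top v\|_{\psi_2}\lesssim\|v\|_2$ for all $v$, and $\|\varepsilon_i\|_{\psi_2}\lesssim1$.

**Assumption 5 (Sparsity).**
$$\rho:=\frac{\sqrt{s_2(s_1\vee s_2)}\,L}{\sqrt N}+\frac{s_1\sqrt{s_1s_2L\ell^4}}{n}\to0 .$$

**Assumption 6 (Variance).** $\mathbb E[\varepsilon_i^2\mid X_i]\ge c_1>0$ and $\mathbb E(X_i^\top\beta^*)^4\lesssim s_2^2$.

Substituting the penalties gives
$$\ell d_0^2\lesssim\lambda_1\to0,\qquad \sqrt L\,d_1+\sqrt{s_2L}\,d_2+\sqrt N\,d_1d_2\lesssim\rho. \tag{1}$$

### 3.2 Curvature conditions and a deletion inequality

Put $w_i=T_ie^{-X_i^\top\theta^*}$, so that $T_i/\pi(X_i^\top\theta^*)=T_i+w_i$. Define
$$\mu_J[f]=P_J[wf],\qquad \Sigma_J=\mathbb E\,\mu_J[XX^\top].$$
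Overlap gives $c_0T_i\le w_i\le T_i/c_0$ and $\mathbb E[w_i\mid X_i]\in[c_0,1]$. Thus $\mu_J$ involves only treated patients, and the eigenvalues of $\Sigma_J$ lie between two positive constants. For a vector $v$ we always write $u_i=X_i^\top v$.

**Lemma 2 (Gram matrices).** *Let $J$ be a lead site or a fold, with $s=s_1$ and $\lambda\in\{\lambda_0,\lambda_1\}$. Alternatively, let $J$ be a fold, with $(s,\lambda)=(s_2,\lambda_2)$. With high probability, for all $\|v\|_{(s)}\le1$ and all $z\in\mathbb R^J$ with $\mu_J[z^2]\le r$,*
$$\mu_J[u^2]\lesssim\|v\|_{(s)}^2,\qquad \mu_J\big[(1-|z|)_+u^2\big]=v^\top\Sigma_Jv+o(1)\big(\|v\|_2^2+\lambda\|v\|_1\big).$$
*On the same event, any one summand may be omitted from the left sides.*

The next lemma is the usual basic inequality for the lasso (Bickel et al., 2009; Negahban et al., 2012).

**Lemma 3 (Basic inequality).** *Let $\|\gamma\|_0\le s$ and $G(v)=D(v)+\lambda\|\gamma+v\|_1$, where $D$ is continuous and $D(0)=0$. Suppose that*
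$$D(v)\ge c\|v\|_2^2-\tfrac12\lambda\|v\|_1\qquad\text{whenever }\|v\|_{(s)}\le R. \tag{2}$$
*Then each $v$ in this ball with $G(v)\le G(0)$ satisfies $\|v\|_{(s)}\le8\sqrt s\lambda/c$. If $D$ is convex and $R>8\sqrt s\lambda/c$, then $G$ has global minimizers, and they all satisfy this bound.*

**Lemma 4 (Deletion).** *If $v$ minimizes $G$ and $v'$ minimizes $G-f$ over the same set, then $f(v)\le f(v')$.*

### 3.3 Asymptotic distribution under correct specification

We first bound the nuisance estimators. All statements hold for each fold.

**Lemma 5 (Initial estimator).** *Put $a_i=X_i^\top(\bar\theta-\theta^*)$. There is a constant $A$ such that, with high probability, $\|\bar\theta-\theta^*\|_{(s_1)}\le Ad_0$ and $a_i\ge-o(1)$ for all treated $i\in S$.*

**Proposition 6.** *With high probability, $\|\tilde\theta_F-\theta^*\|_{(s_1)}\lesssim d_1$.*

**Proposition 7.** *With high probability, $\|\tilde\beta_F-\beta^*\|_{(s_2)}\lesssim d_2$.*

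The distance to the oracle is at most the product of these two rates.

**Theorem 8.** *With high probability,*
$$|\tilde\tau_1-\hat\tau_1^*|\lesssim d_1d_2\asymp\frac{\sqrt{s_1s_2}\,L}{N}+\frac{s_1\sqrt{s_1s_2L\ell^4}}{n\sqrt N}.$$

This is the bound at the end of the proof of Theorem 5 in Tong et al. (restated there as Theorem 12), with $\sqrt{s_1s_2}$ replacing $\sqrt{s_2(s_1\vee s_2)}$ in the first term. Appendix B.1 shows that the order $d_1d_2$ is attained.

For the distributional result, define
$$\sigma^2=\frac1N\sum_i\operatorname{Var}\xi_i(\theta^*,\beta^*),\qquad B=\frac1N\sum_i\big(\mathbb EY_i(1)-\tau_1^*\big)^2,\qquad V^*=\sigma^2+B .$$

**Theorem 9.** *We have*
$$\sup_{x\in\mathbb R}\left|\mathbb P\left(\frac{\sqrt N(\tilde\tau_1-\tau_1^*)}{\sqrt{\hat V}}\le x\right)-\Phi\Big(x\sqrt{1+B/\sigma^2}\Big)\right|\le\frac M{n^8}+C\rho .$$

If the covariates are centered, as in Assumption 10 of the original appendix, then $B=0$ and this is Theorem 6 of Tong et al. Equal site means of $Y(1)$ also give $B=0$. Otherwise the confidence intervals are asymptotically conservative. The studentization rests on the following bound.

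**Proposition 10 (Consistency of the variance estimator).** *With high probability, $|\sqrt{\hat V}-\sqrt{V^*}|\lesssim\rho$.*

## 4. Conclusion

The Berry–Esseen bound for DisC²o-HD follows from one Gram matrix lemma, two elementary facts about minimizers and classical inequalities for independent sums. The proof also shows why covariate shift does not harm the surrogate: the Gram matrix of the lead site enters twice with opposite signs and cancels. We have not treated misspecified models, which are the subject of separate propositions in Tong et al.

## Appendix A. Proofs and Technical Details

Put
$$g_J=P_J[(1-T-w)X],\qquad h(t)=e^{-t}-1+t,\qquad \varphi(t)=1-(1+t)e^{-t}.$$
Since $h(t)\ge\max(0,t^2/2-t^3/6)$ and $\varphi(t)=\int_0^tye^{-y}\,dy$, we have
$$h(t)\ge\tfrac12(1-|t|)_+t^2,\qquad e^{-t}\ge(1-|t|)_+,\qquad 0\le\varphi(t)\le t^2(1\vee e^{-t}). \tag{3}$$

The summands of $g_J$ are centered and sub-Gaussian. Facts (a) and (b) of Section A.5, with union bounds over coordinates and patients, give with high probability
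$$\|g_S\|_\infty\le\frac{\lambda_0}4,\quad \|g_F\|_\infty\le\frac{\lambda_1}4,\quad \max_{i\in S}\|X_i\|_\infty\lesssim\sqrt\ell,\quad \max_{i\le N}\big(\|X_i\|_\infty+|\varepsilon_i|\big)\lesssim\sqrt L. \tag{4}$$
The same union bound gives the first two inequalities with any one summand omitted.

Similarly, suppose that each $v^{(i)}$ is independent of $X_i$. Conditioning on $v^{(i)}$ gives, with high probability and for all $i$ at once,
$$|X_i^\top v^{(i)}|\lesssim\sqrt L\,\|v^{(i)}\|_2,\qquad\text{with }\ell\text{ in place of }L\text{ for }i\in S. \tag{5}$$

We intersect a bounded number of high-probability events without further comment. Lemmas 2–5 are proved in Sections A.3 and A.4, which do not use Sections A.1 and A.2.

### A.1 Main result

**Proof of Proposition 6.** By Lemma 5, $\theta^*\in\Theta$, and every $\theta^*+v\in\Theta$ has $\|v\|_{(s_1)}\le2r$. So it suffices to verify (2) with $R=2r$ for $D_1(v)=\tilde Q(\theta^*+v)-\tilde Q(\theta^*)$.

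The second-order Taylor polynomial of $e^{-u}$ at $a$ equals $-u+\varphi(a)u+e^{-a}u^2/2$ plus a constant. Hence we have the identity
$$D_1(v)=g_F^\top v+(\mu_F-\mu_S)[\varphi(a)u]+\mu_S\big[h(u)-\tfrac12e^{-a}u^2\big]+\tfrac12\mu_F[e^{-a}u^2]. \tag{6}$$

*The linear terms.* Condition on the lead site, where $\|\bar\theta-\theta^*\|_2\le Ad_0$. For $i\in F\setminus S$ we then have $\|a_i\|_{\psi_2}\lesssim d_0$. By Cauchy–Schwarz, the independent variables $w_ia_i^4e^{2|a_i|}$ have $L^{16}$ norms $O(d_0^4)$. Fact (c) and Markov's inequality give, with probability $1-O(m^{-8})$,
$$\mu_F\big[1_{S^c}\,a^4e^{2|a|}\big]\lesssim d_0^4. \tag{7}$$
For treated patients in $S$, Lemma 5 and (3) give $\varphi(a)\lesssim a^2$. Use (4) on $S$, and Cauchy–Schwarz with (7) off $S$. By Lemma 2 and (1),
$$\big|(\mu_F-\mu_S)[\varphi(a)u]\big|\lesssim\sqrt\ell\,\|v\|_1\mu_S[a^2]+d_0^2\,\mu_F[u^2]^{1/2}\lesssim\sqrt\ell\,d_0^2\|v\|_1=o(\lambda_1)\|v\|_1. \tag{8}$$

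*The remaining terms.* By (3) and Lemma 5, twice the sum of the last two terms of (6) is at least
$$\mu_S[(1-|u|)_+u^2]-(1+o(1))\,\mu_S[u^2]+\mu_F[(1-|a|)_+u^2].$$
Both $\mu_S[u^2]$ and $\mu_F[a^2]$ are $O(r^2)$, so Lemma 2 applies with $z=u$, $z=0$ and $z=a$ in turn. The two copies of $v^\top\Sigma_Sv$ cancel, leaving
$$v^\top\Sigma_Fv+o(1)\big(\|v\|_2^2+\lambda_1\|v\|_1\big).$$
Together with (4) and (8), this proves (2), and Lemma 3 finishes the proof.

For later use, note that every bound above survives the omission of one patient of $F\setminus S$ from (6). Hence (2) holds for all of these reduced losses on the same event. ∎

**Proof of Proposition 7.** For $i\notin F_1$, let $t_i$ be $X_i^\top(\tilde\theta_{F_1}-\theta^*)$ truncated to $[-1,1]$. By (5), Proposition 6 and $\sqrt Ld_1\to0$, with high probability no truncation occurs. The increment of the outcome loss from $\beta^*$ to $\beta^*+v$ is then
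$$D_2(v)=-2\mu_{F_2}[e^{-t}\varepsilon X]^\top v+\mu_{F_2}[e^{-t}u^2].$$
Given $F_1$, the vectors $w_ie^{-t_i}\varepsilon_iX_i$ are independent and centered, with coordinates of bounded $\psi_1$ norm. By Bernstein's inequality, with high probability the first term is at least $-\lambda_2\|v\|_1/4$ for all $v$. The second term is at least $e^{-1}\mu_{F_2}[u^2]$. Lemma 2 with $z=0$ now gives (2) with $R=1$. Since $D_2$ is convex and $d_2\to0$, Lemma 3 applies. ∎

**Proof of Theorem 8.** Keep the truncated $t_i$, and put $b_i=X_i^\top(\tilde\beta_{F_2}-\beta^*)$ for $i\in F_3$. When no truncation occurs,
$$\xi_i(\tilde\theta_{F_1},\tilde\beta_{F_2})-\xi_i(\theta^*,\beta^*)=(1-T_i-w_i)b_i+w_i(e^{-t_i}-1)(\varepsilon_i-b_i).$$
Condition on data in $F_1\cup F_2$ for which Propositions 6 and 7 hold. The right sides are then independent, and $\|e^{-t_i}-1\|_{\psi_2}\lesssim d_1$ and $\|b_i\|_{\psi_2}\lesssim d_2$. So they have $\psi_1$ norms $O(d_1+d_2)$.

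Since $\mathbb E[1-T_i-w_i\mid X_i]=\mathbb E[w_i\varepsilon_i\mid X_i]=0$, their means are $-\mathbb E[w_i(e^{-t_i}-1)b_i]=O(d_1d_2)$. By Bernstein's inequality, with high probability their average is
$$O\big(d_1d_2+(d_1+d_2)\sqrt{L/N}\big)=O(d_1d_2).$$
Averaging over the three rotations proves the theorem. ∎

**Proof of Theorem 9.** Assumptions 3 and 6 give $\|\beta^*\|_2^2\lesssim s_2$. Writing $\xi_i^*=\xi_i(\theta^*,\beta^*)=X_i^\top\beta^*+(T_i+w_i)\varepsilon_i$, we therefore have
$$\mathbb E\xi_i^*=\mathbb EY_i(1),\qquad \|X_i^\top\beta^*\|_{\psi_2}+\|\xi_i^*\|_{\psi_2}\lesssim\sqrt{s_2},\qquad \sigma^2\ge c_1. \tag{9}$$
By Cauchy–Schwarz between second and fourth moments, $N^{-1}\sum_i\mathbb E|\xi_i^*-\mathbb E\xi_i^*|^3\lesssim\sigma s_2$. By fact (d), the distribution function of $W=\sqrt N(\hat\tau_1^*-\tau_1^*)/\sigma$ is within $Cs_2/\sqrt N\le C\rho$ of $\Phi$.

By Theorem 8, Proposition 10 and (1), with high probability
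$$\frac{\sqrt N(\tilde\tau_1-\tau_1^*)}{\sqrt{\hat V}}=\frac{\sigma}{\sqrt{V^*}}\cdot\frac{W+\zeta_1}{1+\zeta_2},\qquad |\zeta_1|+|\zeta_2|\le C\rho .$$
Put $y=x\sqrt{V^*}/\sigma$. Up to $Mn^{-8}$, the probability in the theorem lies between the two values $\mathbb P\big(W\le y\pm C\rho(1+|y|)\big)$. Both are $\Phi(y)+O(\rho)$ uniformly in $y$, because $\rho\to0$ and $(1+|y|)\Phi'(y)$ is bounded. ∎

### A.2 Consistency of the variance estimator

**Proof of Proposition 10.** Fix a fold $F$, and put $\tilde v=\tilde\theta_F-\theta^*$ and $\tilde u=X^\top\tilde v$. We first show that
$$\mu_F\big[(e^{-\tilde u/3}-1)^2\big]\lesssim d_1^2. \tag{10}$$

*Patients at the lead site.* Optimality gives $D_1(\tilde v)\le\lambda_1\|\tilde v\|_1$. Then (6), (4), (8) and Lemma 5 yield
$$\mu_S[h(\tilde u)]\le2\lambda_1\|\tilde v\|_1+\mu_S[\tilde u^2]\lesssim d_1^2.$$
This suffices, because $(e^{-t/3}-1)^2/h(t)$ has finite limits at $0$ and $\pm\infty$ and is therefore bounded.

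*Other patients.* A treated patient $i\in F\setminus S$ contributes to (6) a positive multiple of $(u_i-a_i-1)^2$, plus a constant. Let $\theta^*+v^{(i)}$ minimize the penalized surrogate over $\Theta$ with this contribution omitted. Then $v^{(i)}$ is independent of $X_i$, and $\|v^{(i)}\|_2\lesssim d_1$ by the last paragraph of the proof of Proposition 6. So $|X_i^\top v^{(i)}|\le1$ by (5).

Lemma 4 gives $|\tilde u_i-a_i-1|\le|a_i|+2$, whence $\tilde u_i\ge-2|a_i|-1$. Considering $|a_i|\le1$ and $|a_i|>1$ separately, we get
$$(e^{-\tilde u_i/3}-1)^2\lesssim\tilde u_i^2+a_i^4e^{2|a_i|}.$$
Lemma 2 and (7) complete the proof of (10).

*The triangle inequality.* Now put $t=X^\top(\tilde\theta-\theta^*)$ and $b=X^\top(\tilde\beta-\beta^*)$ for the averaged estimators. On $F$ we have $t=\tilde u/3+t'$, where $t'$ comes from the other two folds. By (5) and Lemma 2, $|t'|\le1$ and $\mu_F[t'^2]\lesssim d_1^2$. Thus $|e^{-t}-1|\lesssim|e^{-\tilde u/3}-1|+|t'|$, and (10) gives
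$$P_N[w^2(e^{-t}-1)^2]\lesssim d_1^2.$$
Also $\max_i|b_i|\lesssim\sqrt{s_2L}\,d_2\lesssim\rho$, by (4) and Proposition 7.

Let $\hat V^*=P_N[(T+w)^2\varepsilon^2+(X^\top\beta^*-\tau_1^*)^2]$, whose mean is $V^*$. The triangle inequality in $\mathbb R^{2N}$ and (4) give
$$\begin{aligned}\big|\sqrt{\hat V}-\sqrt{\hat V^*}\big|&\le P_N\Big[\big\{w(e^{-t}-1)(\varepsilon-b)-(T+w)b\big\}^2+(b-\tilde\tau_1+\tau_1^*)^2\Big]^{1/2}\\&\lesssim\sqrt L\,d_1+\rho+|\tilde\tau_1-\tau_1^*|.\end{aligned}$$
Finally, (9) and Bernstein's inequality give, with high probability,
$$|\hat\tau_1^*-\tau_1^*|+|\hat V^*-V^*|\lesssim s_2\sqrt{L/N}\le\rho.$$
The result follows from Theorem 8, (1) and $V^*\ge c_1$. ∎

### A.3 Initial estimator

**Proof of Lemma 5.** By (3),
$$Q_S(\theta^*+v)-Q_S(\theta^*)=g_S^\top v+\mu_S[h(u)]\ge g_S^\top v+\tfrac12\mu_S[(1-|u|)_+u^2].$$
By (4) and Lemma 2 with $z=u$, condition (2) holds with $\lambda=\lambda_0$ and $R=2r$, even if one patient is omitted. The constant $c$ depends only on Assumptions 2 and 3. The loss is convex, so Lemma 3 gives the first claim with $A=8/c$.

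Let $v^{(i)}$ minimize the penalized loss with patient $i$ omitted, over $\|v\|_{(s_1)}\le2r$. It is independent of $X_i$, and $\|v^{(i)}\|_2\le Ad_0$ by Lemma 3. For a treated patient the omitted term is $w_ie^{-u_i}/n$, which decreases in $u_i$. Lemma 4 and (5) therefore give
$$a_i\ge X_i^\top v^{(i)}\ge-C\sqrt\ell\,d_0=-o(1).\qquad∎$$

### A.4 Curvature conditions

**Proof of Lemma 2.** Put $q=|J|$, $\nu=\lceil q/\ell^{3/2}\rceil$ and $\eta=\sqrt r/c_0+1/q$. Since $\eta\to0$, there are $e^{o(q)}$ sets $I\subset J$ with $|I|\le\eta q$. For each of them let
$$E_I=\mu_J[1_{I^c}XX^\top]-\Sigma_J.$$
Take a $1/4$-net of the unit sphere in each coordinate subspace of dimension $\min(2\nu,p)$. By fact (e), these nets have at most $(9p)^{2\nu}=e^{o(q)}$ points in total.

For fixed $I$ and a fixed net point $x$, the variable $x^\top E_Ix$ has mean $O(\eta)$. It deviates from its mean by more than $\delta\le1$ with probability at most $2e^{-cq\delta^2}$. Let $\delta\to0$ slowly enough that the union bound is at most $n^{-8}$. By fact (e), every principal submatrix of every $E_I$ of order at most $2\nu$ then has operator norm $o(1)$.

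Split $v$ into blocks $v_1,v_2,\dots$ of $\nu$ coordinates, in decreasing order of magnitude. Since $\|v_{j+1}\|_2\le\|v_j\|_1/\sqrt\nu$,
$$|v^\top E_Iv|\le o(1)\Big(\sum_j\|v_j\|_2\Big)^2\le o(1)\Big(\|v\|_2^2+\frac{\ell^{3/2}}q\|v\|_1^2\Big).$$
In each case of the lemma, Assumption 5 gives $\sqrt s\,\ell^{3/2}/q\le\lambda\le1/\sqrt s$. For $\|v\|_{(s)}\le1$, the last bracket is therefore at most $2\|v\|_{(s)}^2$, and also at most $\|v\|_2^2+\lambda\|v\|_1$. Taking $I=\emptyset$ proves the first claim.

For the second claim, let $I$ consist of the treated patients with $|z_i|>r^{1/4}$, together with the omitted patient if there is one. Markov's inequality gives $|I|\le\eta q$. The left side of the claim lies between $(1-r^{1/4})\mu_J[1_{I^c}u^2]$ and $\mu_J[u^2]$, and both have the required form. ∎

**Proof of Lemma 3.** Splitting along the support of $\gamma$ gives $\|\gamma\|_1-\|\gamma+v\|_1\le2\sqrt s\|v\|_2-\|v\|_1$. So $G(v)\le G(0)$ and (2) imply
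$$c\|v\|_2^2+\tfrac12\lambda\|v\|_1\le2\sqrt s\lambda\|v\|_2.$$
Hence $\|v\|_2\le2\sqrt s\lambda/c$ and $\|v\|_1\le4\sqrt s\|v\|_2$. In the convex case, the closed convex set $\{G\le G(0)\}$ contains $0$ and misses the sphere $\|v\|_{(s)}=R$. It therefore lies inside the ball and is compact. ∎

**Proof of Lemma 4.** Add the inequalities $G(v)\le G(v')$ and $G(v')-f(v')\le G(v)-f(v)$. ∎

### A.5 Concentration results

These are the only results we quote. For (a), (b) and (e), see Vershynin (2018, Chapters 2 and 4). For (c) and (d), see Petrov (1995, Chapters 2 and 5). Let $Z_1,\dots,Z_q$ be independent, and put $U=\sum_i(Z_i-\mathbb EZ_i)$.

- **(a)** If $\|Z\|_{\psi_2}\le\kappa$, then $\mathbb P(|Z|>\kappa x)\le2e^{-cx^2}$. For $j\ge1$, $\|Z\|_{L^j}\le C\kappa\sqrt j$ and $\mathbb Ee^{j|Z|}\le2e^{Cj^2\kappa^2}$. For any two variables, $\|ZZ'\|_{\psi_1}\le\|Z\|_{\psi_2}\|Z'\|_{\psi_2}$.
- **(b)** (Bernstein) If all $\|Z_i\|_{\psi_1}\le\kappa$, then $\mathbb P(|U|>q\kappa x)\le2e^{-cq\min(x,x^2)}$.
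- **(c)** (Marcinkiewicz–Zygmund) $\|U\|_{L^{16}}\le C\sqrt q\max_i\|Z_i\|_{L^{16}}$.
- **(d)** (Berry–Esseen) $\sup_x|\mathbb P(U\le x\sqrt{\operatorname{Var}U})-\Phi(x)|\le C(\operatorname{Var}U)^{-3/2}\sum_i\mathbb E|Z_i-\mathbb EZ_i|^3$.
- **(e)** The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points. The operator norm of a symmetric matrix $E$ is at most twice the maximum of $|x^\top Ex|$ over such a net.

## Appendix B. Examples

These examples justify the three points listed in the Introduction. The proofs above do not depend on them.

### B.1 The second term of the oracle comparison

The bound printed in Theorem 5 of Tong et al. is a constant times
$$\frac{\sqrt{s_2(s_1\vee s_2)}\,L}{N}+\frac{\sqrt{s_2(s_1\vee s_2)L\ell^4}}{n\sqrt N}. \tag{11}$$
Theorem 8 implies it when $s_1^3\lesssim s_2$ or $s_1\ell^2/n\lesssim\sqrt{L/N}$. In general it fails with the prescribed penalties.

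Take $K=3n$ and $p=s_1=s_2=s=\lceil\log n\rceil$. Then $\lambda_0\asymp\sqrt{s/n}$, $\lambda_1\asymp s^3/n$ and $\lambda_2\asymp\sqrt s/n$. Let $X$ be uniform on $\{\pm1\}^s$, let $\varepsilon$ be independent standard normal, and set $\theta^*=\lambda_1\mathbf 1$ and $\beta^*=\lambda_2\mathbf 1/2$. All six assumptions hold. The following statements hold with probability tending to one.

*The propensity estimators vanish.* We have $\mathbb E[2T-1\mid X]=\tanh(X^\top\theta^*/2)$ and $|X^\top\theta^*|\le s\lambda_1\to0$. By symmetry, each coordinate of $\mathbb E[(2T-1)X]$ is $(1+o(1))\lambda_1/2$. Hence
$$\|\nabla Q_J(0)\|_\infty=(1+o(1))\lambda_1/2+O_P\big(\sqrt{\log s/|J|}\big).$$
For $J=S$ this is below $\lambda_0$, so $\bar\theta=0$. For $J=F$ it is below $2\lambda_1/3$. Since $\nabla^2Q_F(0)$ is positive semidefinite and $h(t)-t^2/2\ge-|t|^3/6$,
$$\tilde Q(\theta)+\lambda_1\|\theta\|_1-\tilde Q(0)\ge\lambda_1\|\theta\|_1/3-\|\theta\|_1^3/6 .$$
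Proposition 6 gives $\|\tilde\theta_F\|_1^2\lesssim s^2\lambda_1^2=o(\lambda_1)$, which forces $\tilde\theta_F=0$.

*The outcome estimators vanish.* The gradient of $\mathcal L_F(\cdot,0)$ at zero is $-2P_F[TYX]$. By the symmetry $X\mapsto-X$, its mean is $-\beta^*$. Its fluctuation in $\|\cdot\|_\infty$ is $o_P(\lambda_2)$. So its $\|\cdot\|_\infty$ norm is below $\lambda_2$, and $\tilde\beta_F=0$.

It follows that
$$\tilde\tau_1-\hat\tau_1^*=P_N\big[(2T-1)X^\top\beta^*+(1-e^{-X^\top\theta^*})T\varepsilon\big].$$
The right side has mean $(1+o(1))d_1d_2/4\asymp s^{9/2}/n^2$ and standard deviation $O(\sqrt s\lambda_1/\sqrt N)=O(s^{7/2}/n^2)$. But (11) is only $O(s^{7/2}/n^2)$.

### B.2 The surrogate can be unbounded below

Append to this design $N^2$ independent standard normal covariates with zero coefficients. The assumptions still hold, and the covariate vectors in a fold are almost surely linearly independent. For a treated $i\in S$, choose $v$ with $u_i=1$ and $u_j=0$ for all other $j\in F$. By (6), as $t\to+\infty$,
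$$D_1(tv)=-\tfrac12\Big(\frac1n-\frac1m\Big)w_ie^{-a_i}t^2+O(t).$$
The penalty grows only linearly, so the objective tends to $-\infty$. One can choose such a $v$ with $\|v\|_2=O_P(1/N)$, which is why $\Theta$ limits the $\ell_1$ norm as well as the Euclidean norm.

### B.3 Unequal site means

In the design of Section B.1, add $(-1)^k$ to the first covariate at site $k$, and set $\beta_1^*=1$. Assumptions 1–6 hold, $B\to1$ and $\sigma^2=O(1)$. By Theorem 9, the studentized estimator does not converge to the standard normal law.

## References

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4):1705–1732, 2009.

J. Bradic, S. Wager, and Y. Zhu. Sparsity double robust inference of average treatment effects. arXiv:1905.00744, 2019.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21(1):C1–C68, 2018.

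M. A. Davenport, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk. A simple proof that random matrices are democratic. Technical report, Rice University, 2009.

B. Han and Z. Xu. Robustness properties of dimensionality reduction with Gaussian random matrices. arXiv:1501.01695, 2015.

M. I. Jordan, J. D. Lee, and Y. Yang. Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114(526):668–681, 2019.

S. Li, T. Cai, and R. Duan. Targeting underrepresented populations in precision medicine: A federated transfer learning approach. arXiv:2108.12112, 2021.

P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 40(3):1637–1664, 2012.

S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Learning theory: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 25:161–193, 2006.

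S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27(4):538–557, 2012.

Y. Ning, S. Peng, and K. Imai. Robust estimation of causal effects via a high-dimensional covariate balancing propensity score. *Biometrika*, 107(3):533–554, 2020.

V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102, 2023.

Z. Tan. Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Annals of Statistics*, 48(2):811–837, 2020.

J. Tong, J. Hu, G. Hripcsak, Y. Ning, and Y. Chen. DisC²o-HD: Distributed causal inference with covariates shift for analyzing real-world high-dimensional data. *Journal of Machine Learning Research*, 26(3):1–50, 2025.

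R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Wang, M. Kolar, N. Srebro, and T. Zhang. Efficient distributed learning with sparsity. In *International Conference on Machine Learning*, pages 3636–3645, 2017.
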